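# Sharp Query Bounds for Anytime and Online Isotonic Regression under Strictly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many loss evaluations are needed to compute an optimal monotone calibration when the losses are arbitrary strictly convex functions. The known bisection algorithms spend $N\log_2(1/\delta)$ derivative queries to fit $N$ samples with precision $\delta$. We show that exactly half of this cost is necessary: for $\delta\ge 1/N$, the optimal number of queries is $\frac N2\log_2(1/\delta)+O(N)$. The constant $1/2$ cannot be improved by randomization or by access to the values and all higher derivatives of the losses. We attain it with a deterministic anytime algorithm in which each sample is evaluated on its own shifted dyadic grid. The same constant is optimal at every finer precision when the optimal staircase has $o(N)$ steps. We also determine the order of the online query complexity, which is at least quadratic in $N$ for $\delta\le 1/N$ even when the samples arrive in order.

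## I. Introduction

### A. Calibration with Black-Box Losses

Isotonic calibration replaces the scores of an estimator by the monotone transform of least cumulative loss. For strictly convex losses, Gokcesu and Gokcesu [1] show that this transform is a unique staircase, and they give offline, online and anytime algorithms to find it. When the losses have no convenient closed form, the basic operation is to evaluate one loss or its derivative at one point. We ask how many such queries are needed for $N$ samples and precision $\delta=2^{-k}$. All logarithms are binary.

### B. Pooling

The classical approach joins adjacent groups whose minimizers are out of order [2], [3]. If the minimizer of a joined group can be computed in constant time from short summaries, as for the square error, pooling takes linear time. It also takes constant amortized time per sample when the samples arrive in order [1]. General losses need not have such summaries, so this guarantee does not cover them.

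### C. Bisection

The derivatives of all losses at a common point determine, through their prefix sums, which fitted values lie on each side of that point (see, e.g., [5], [6]). Repeating this test on both sides gives one more bit of every fitted value for $N$ queries. The scaling algorithm of Ahuja and Orlin [4] and the algorithm of Hochbaum and Queyranne [5] take $O(Nk)$ time. The anytime algorithm of [1] makes up to $Nk$ queries, since the derivative of a group costs one query per member. We know of no better worst-case count for general losses.

### D. Oracle Lower Bounds

For general partial orders, the problem contains $N$ unrelated minimizations, which is the basis of the optimality statement in [5]. On a chain, the solutions must be ordered, and the same reasoning gives only about $N(k-\log N)$ queries. This is void for $\delta\ge1/N$, where the whole output can be encoded in $O(N)$ bits.

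Lower bounds for finite sums, such as those of Woodworth and Srebro [8], use a large dimension. In one dimension, hiding a single informative component gives $\Omega(N)$ queries (see, e.g., [9]), and nested intervals give $\Omega(k)$ queries [7]. Neither argument gives the product $Nk$.

### E. Contributions and Organization

In Section II, we prove that $\frac N2(k-3)$ queries are necessary for all $N$ and $k$, even if the staircase has one step, and we extend the bound to algorithms that may err. In Section III, we show that the online problem with ordered arrivals needs $\Theta(NH(1+k-\log H))$ queries, where $H=\min\{N,2^k\}$. Hence, the online and anytime guarantees of [1] cannot be combined. In Section IV, we give an anytime algorithm that makes at most $\frac N2k+14N$ queries when $2^k\le N$. For every $k$, it makes at most $(\frac N2+5\sqrt{NS})k+N$ queries when the staircase has $S$ steps. In Section V, we conclude and state the case that remains open.

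## II. Half a Query per Sample and Bit is Necessary

In this section, we construct losses for which each bit of the solution stays hidden until every loss has been queried near the solution.

### A. Problem Definition

The samples $n\in\{1,\dots,N\}$ are indexed by increasing score, and the known range of the fitted values is normalized to $[0,1]$.

1. Sample $n$ has a differentiable, strictly convex loss $l_n$ on $[0,1]$.
2. The optimal fit is
$$z^*=\operatorname*{arg\,min}_{0\le z_1\le\dots\le z_N\le1}\ \sum_{n=1}^N l_n(z_n).$$
3. The number of steps $S$ is the number of distinct values in $z^*$.
4. A *derivative query* $(n,z)$ returns $l_n'(z)$. A *local query* [7] returns the germ of $l_n$ at $z$, which determines its value and all its derivatives there.

**Definition 1.** A *$k$-bit solution* gives, for every $n$, an interval of length at most $2^{-k}$ that contains $z_n^*$. We call these intervals *brackets*.

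Our algorithms use derivative queries. Our lower bounds allow local queries and unlimited computation.

**Lemma 1.** *Let $y\in[0,1]$ and $P_n=\sum_{i\le n}l_i'(y)$. If $P_N=0$ and $P_n\le0$ for all $n$, then $z^*=(y,\dots,y)$.*

*Proof.* For any feasible $z$, convexity and summation by parts give
$$\sum_n\big(l_n(z_n)-l_n(y)\big)\ge\sum_n l_n'(y)(z_n-y)=\sum_{n<N}P_n(z_n-z_{n+1})\ge0.\qquad\blacksquare$$

### B. The Hard Losses

Fix a depth $d\ge1$. A *node* is a binary string $v$ of length $|v|\le d$, and its interval is $I_v=[0.v,\,0.v+2^{-|v|})$. A *leaf* is a node $t$ of length $d$, and $y_t$ is the center of $I_t$. Let $J_v$ be the convex hull of the centers of the leaves under $v$. It lies in the interior of $I_v$.

For each $v$ with $|v|<d$, fix two $C^\infty$ functions with compact support in the interior of $I_v$:

- a function $\varphi_v$ with $\varphi_v(z)=z$ on a neighborhood of $J_v$;
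- a function $\rho_v\ge|\varphi_v''|$ that vanishes on $J_v$.

Set
$$\Lambda=1+2\sum_v\int\rho_v,\qquad \eta=\frac1{100d},\qquad \varepsilon=\frac{\eta}{2N^2\Lambda}.$$
Fix a function $h$ with $h''=\varepsilon^d+\sum_v\varepsilon^{|v|}\rho_v$. Let the variables $\xi_{n,v}$ be independent and uniform on $[0,1]$, and define
$$f_n=h+\sum_{|v|<d}\varepsilon^{|v|}\xi_{n,v}\varphi_v,\qquad n=1,\dots,N.$$

**Lemma 2.** *Let $|v|<d$, and let $t,t'$ be leaves under $v$.*

1. *We have $f_n''\ge\varepsilon^d$.*
2. *Adding $\Delta$ to $\xi_{n,v}$ adds $\varepsilon^{|v|}\Delta$ to $f_n'(y_t)$ and changes no germ of $f_n$ outside $I_v$.*
3. *We have $|f_n'(y_t)-f_n'(y_{t'})|\le\Lambda\varepsilon^{|v|+1}$.*

*Proof.* Each node $u$ contributes $\varepsilon^{|u|}(\rho_u+\xi_{n,u}\varphi_u'')$ to $f_n''$. This lies between $0$ and $2\varepsilon^{|u|}\rho_u$, which gives the first claim. The second follows from the choice of $\varphi_v$. On $J_v$, the function $\rho_u$ vanishes unless $u$ is a proper descendant of $v$. Integrating $f_n''$ over $J_v$ gives the third claim. ∎

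### C. The Search Game

The following game serves both the offline problem, which uses one target, and the online problem, which uses many.

**Definition 2.** Let $0\le m<d$ and $M=2^m$. Number the nodes of length $m$ from right to left. For $s=1,\dots,M$, the *target* $t_s$ is a uniform leaf under the $s$-th of these nodes. The targets are independent of each other and of $\xi$. A player is given the numbers
$$c_s=\sum_{n=1}^Nf_n'(y_{t_s}),\qquad s=1,\dots,M.$$
It makes local queries to $f_1,\dots,f_N$ and then guesses every target.

We say that a node $v$ is *covered* once each of the $N$ functions has been queried in $I_v$. The *record* $R_v$ is the list of query pairs $(n,z)$ up to and including the one that covers $v$. If $v$ is never covered, $R_v$ is the whole list together with the guesses. The record does not contain the answers.

**Lemma 3.** *Let $v$ be the $s$-th node of length $m$ or one of its descendants, with $|v|<d$. Condition on $t_s$ being under $v$, and let $\tilde t$ be an independent uniform leaf under $v$. Then the laws of $(R_v,t_s)$ and $(R_v,\tilde t)$ have total variation distance at most $\eta$.*

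*Proof.* Fix the random choices of the player and the other targets. Write $R(t,\xi)$ for the record when $t_s=t$. It suffices to show that, for any leaves $t,t'$ under $v$, the laws of $R(t,\xi)$ and $R(t',\xi)$ have distance at most $\eta$. Define
$$\Delta(\xi)=\varepsilon^{-|v|}\sum_n\big(f_n'(y_t)-f_n'(y_{t'})\big).$$
By Lemma 2, we have $|\Delta|\le N\Lambda\varepsilon$, and $\Delta$ does not depend on $\xi_{1,v},\dots,\xi_{N,v}$. Hence, the map $\Phi_n$ that adds $\Delta(\xi)$ to the coordinate $\xi_{n,v}$ is a shear. It is injective and preserves Lebesgue measure.

Let $E$ be the set of $\xi$ for which $\xi_{1,v},\dots,\xi_{N,v}$ all lie in $[N\Lambda\varepsilon,\,1-N\Lambda\varepsilon]$. It has measure at least $1-\eta$, and every $\Phi_n$ maps it into the unit cube.

For a record $R$, let $n(R)$ be the index in the query that covers $v$. If there is no such query, let $n(R)$ be the least index that is never queried in $I_v$. Take $\xi\in E$ and $n=n(R(t,\xi))$. By Lemma 2, the inputs $(t,\xi)$ and $(t',\Phi_n\xi)$ give the same numbers $c_1,\dots,c_M$. They also give the same answers, except to queries of $f_n$ in $I_v$. No such query is answered before the record is complete. Therefore,
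$$R(t',\Phi_n\xi)=R(t,\xi).$$

In particular, $n$ can be recovered from $\Phi_n\xi$. Thus, the map $\xi\mapsto\Phi_{n(R(t,\xi))}\xi$ is injective and measure preserving on $E$. For every measurable set $\mathcal R$ of records, this gives
$$\Pr[R(t,\xi)\in\mathcal R]\le\Pr[R(t',\xi)\in\mathcal R]+\eta.\qquad\blacksquare$$

**Lemma 4.** *Suppose that each guess is correct with probability at least $1-p$.*

1. *The expected number of queries is at least $\frac{MN}2\big((1-p)(d-m)-2\big)$.*
2. *If $m=0$, $d\ge3$ and $p\le1/3$, some run makes at least $N(d/2-1-\sqrt d)$ queries.*

*Proof.* Fix $s$, and let $v_i$ be the prefix of $t_s$ of length $i$. For $m\le i<d$, let $A_i$ be the event that $v_i$ is covered. We apply Lemma 3 conditionally on $v_i$.

If $A_i$ fails, the guess is part of $R_{v_i}$. Hence, the probability that $A_i$ fails and the guess is correct is at most $2^{i-d}+\eta$, so
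$$\Pr[A_i]\ge1-p-2^{i-d}-\eta.\tag{1}$$

On $A_i$, let $F_i$ be the fraction of the $N$ functions whose first query in $I_{v_i}$ lies outside $I_{v_{i+1}}$. Otherwise, let $F_i=0$. Put $X_i=F_i-\frac12\mathbf 1_{A_i}$, so that $|X_i|\le\frac12$. Given $v_i$, the variable $X_i$ is a function of $R_{v_i}$ and $v_{i+1}$. It changes sign when $v_{i+1}$ is replaced by its sibling. Its mean is therefore zero when $t_s$ is replaced by $\tilde t$, and Lemma 3 gives $|\mathbb EX_i|\le\eta$. With (1), we obtain
$$\mathbb EF_i\ge\tfrac12\big(1-p-2^{i-d}-3\eta\big).$$
At least $NF_i$ queries fall in $I_{v_i}\setminus I_{v_{i+1}}$, and these sets are disjoint over all $i$ and $s$. Since $\sum_i2^{i-d}<1$ and $3\eta d<1$, summing proves the first claim.

For the second claim, let $i'<i$. Given $v_i$, the variable $X_{i'}$ is a function of $R_{v_i}$, because $v_{i'}$ is covered no later than $v_i$. The same sign change therefore gives $|\mathbb E[X_{i'}X_i]|\le\eta$. Hence,
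$$\mathbb E\Big(\sum_iX_i\Big)^2\le\frac d4+d^2\eta\le\frac d2,$$
and $\sum_iX_i\ge-\sqrt d$ with probability at least $1/2$. By (1), we also have $\Pr[A_{d-3}]>1/2$. Both events therefore hold in some run. In that run $A_0,\dots,A_{d-3}$ all hold, so $\sum_iF_i\ge(d-2)/2-\sqrt d$. ∎

### D. The Lower Bound

**Theorem 1.** *Suppose that a randomized algorithm with local queries returns a $k$-bit solution with probability at least $1-p$ on every instance with $C^\infty$ losses and $S=1$. Then, on some such instance, its expected number of queries is at least*
$$\frac N2\big((1-p)k-3\big).$$
*If $p\le1/3$, its worst-case number of queries is at least $\frac N2(k-2\sqrt k-3)$.*

*Proof.* We may assume $k\ge4$. Consider the game with $d=k-1$ and $m=0$. Let $L$ be an upper bound on $\sum_n|f_n'(z)-c_1/N|$ over all $z\in[0,1]$, all $\xi$ and all targets. Define
$$l_n(z)=f_n(z)-\frac{c_1}Nz+L\big(\mathbf 1_{n=N}-\mathbf 1_{n=1}\big)z.\tag{2}$$
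These losses are smooth and strictly convex. Every proper prefix sum of their derivatives is nonpositive on all of $[0,1]$, and the full sum vanishes at $y_{t_1}$. By Lemma 1, the optimal fit is the constant $y_{t_1}$.

The player knows $c_1$, so it can answer a query to $l_n$ with one query to $f_n$. It runs the algorithm and guesses the leaf whose interval contains the midpoint of the first bracket. If that bracket is valid, its midpoint is within $2^{-d}/4$ of $y_{t_1}$, and the guess is correct. Both bounds now follow from Lemma 4. ∎

**Remark 1.** One may also require each individual loss to have its minimizer inside the given range, as in [1]. To ensure this, add to every loss a fixed smooth convex function that vanishes on $[2^{-d-2},1-2^{-d-2}]$ and is sufficiently steep at $0$ and $1$. This affects neither the proof above nor the one in Section III.

For comparison, we record the standard counting bound, which is stronger when $k>2\log N+O(1)$.

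**Proposition 1.** *An algorithm that returns a $k$-bit solution with probability at least $1-p$ on every instance makes at least $N((1-p)(k-\log N)-4)$ local queries in expectation on some instance.*

*Proof.* Let $d=k-1$, and assume $2^d\ge N$, since the bound is otherwise negative. Assign to the samples, from left to right, disjoint sets of $W=\lfloor2^d/N\rfloor$ consecutive leaves. Draw $t_n$ independently and uniformly from the $n$-th set. Let $l_n'$ be smooth and strictly increasing, with a zero at $y_{t_n}$. Let it equal $z-2$ to the left of the middle half of $I_{t_n}$, and $z+2$ to the right of it. Then $z_n^*=y_{t_n}$.

Fix the random choices and the other targets. A query to $l_n$ outside $I_{t_n}$ has two possible answers, so the runs that have not yet hit $I_{t_n}$ form a binary tree. Each node of this tree hits or guesses at most one target. Thus, at most $2^{q+1}$ targets are identified with at most $q$ queries to $l_n$. The expected number of these queries is at least
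$$\sum_{q=0}^{\lfloor\log W\rfloor-1}\big(1-p-2^{q+1}/W\big)\ge(1-p)\lfloor\log W\rfloor-2.$$
Use $\lfloor\log W\rfloor\ge k-2-\log N$ and sum over $n$. ∎

## III. Online Calibration Needs Quadratically Many Queries Even for Ordered Samples

In this section, the samples arrive in order of increasing score. After each arrival, the algorithm must give a $k$-bit solution for the samples seen so far, and each of these solutions must be correct with probability at least $2/3$. The algorithm may query any loss that has arrived and may store all answers.

**Theorem 2.** *Let $N\ge2$, $k\ge5$ and $H=\min\{N,2^k\}$. The optimal expected total number of queries on a worst-case sequence of $N$ ordered arrivals is*
$$\Theta\big(NH(1+k-\log H)\big).$$
*The upper bound is attained deterministically with derivative queries.*

*Proof.* For the upper bound, rerun bisection after every arrival and reuse stored answers. For each $i=0,\dots,k-1$, a run queries each loss at no more than one midpoint of a dyadic interval of length $2^{-i}$. There are $2^i$ such midpoints and $N$ runs. The total is at most $N\sum_{i<k}\min\{N,2^i\}$, which has the stated order.

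For the lower bound, consider the game with $N_0=\lceil N/2\rceil$ functions and
$$d=k-1,\qquad m=\min\{\lfloor\log N\rfloor-1,\ k-5\}.$$
Then $H/32\le M\le N/2$ and $d-m\ge\max\{4,(1+k-\log H)/2\}$.

The first $N_0$ losses are given by (2) with $N_0$ in place of $N$. With $\lambda=\varepsilon^d2^{-d}/(8M)$, the next losses are
$$l_{N_0+s-1}(z)=(c_{s-1}-c_s)z+\frac\lambda2z^2,\qquad s=2,\dots,M.$$
Any remaining losses are fixed in advance. The player can simulate this sequence, since it knows $c_1,\dots,c_M$.

For $1\le s\le M$, the sum of the first $N_0+s-1$ derivatives is
$$G_s(z)=\sum_{n\le N_0}f_n'(z)-c_s+(s-1)\lambda z.$$
We have $G_s'\ge\varepsilon^d$ and $0\le G_s(y_{t_s})\le M\lambda$. Hence, $G_s$ has a zero $\hat y_s$ within $2^{-d}/8$ of $y_{t_s}$. The targets are numbered from right to left, so $\hat y_1>\dots>\hat y_M$, and $G_{s'}(\hat y_s)<0$ for $s'<s$. The prefix sums of length less than $N_0$ are nonpositive everywhere. By Lemma 1, the optimal fit after $N_0+s-1$ arrivals is the constant $\hat y_s$.

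The midpoint of a valid bracket at that time is within $\frac38 2^{-d}$ of $y_{t_s}$, so it identifies $t_s$. By Lemma 4, the expected number of queries is at least
$$\frac{MN_0}2\Big(\frac23(d-m)-2\Big)\ge\frac{MN_0(d-m)}{12},$$
which has the stated order. ∎

**Remark 2.** In [1], a quadratic cost is suggested for unordered arrivals, on the ground that the staircase may repeatedly gain and lose many steps. For general losses and $\delta\le1/N$, Theorem 2 shows that neither feature is needed. The arrivals are ordered, and every staircase used in the proof has one step.

## IV. Anytime Algorithm with Half a Query per Sample and Bit

In this section, we match Theorem 1. The key observation is that a bracket can be shortened even when the losses in a group are evaluated at different points. An old evaluation then remains useful for as long as its point stays inside the bracket. Fibonacci search [10] also reuses an interior evaluation, in its case for a single function.

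### A. The Algorithm

Fix the largest number of bits $K$ that may be requested, and rescale $[0,1]$ to $[0,U]$ with $U=2^K$. Our query bounds will not depend on $K$.

Each sample has a *shift* $\theta_n\in\{0,\dots,U-1\}$. If $n-1=\sum_ib_i2^i$ in binary, the digit of weight $2^g$ in $\theta_n$ is
$$\sum_i\binom gi b_i\bmod2,\qquad g=0,\dots,K-1.\tag{3}$$
This use of Pascal's triangle comes from the low-discrepancy constructions of Faure [11] and Levin [12].

The *level* of an integer $u$ for sample $n$ is the largest $j\le K$ such that $2^j$ divides $u-\theta_n$. Between two integers of the same level $j<K$, there is one of higher level. Hence, a nonempty set of fewer than $U$ consecutive integers has a unique element of highest level.

The rounds are numbered $w=U-1,U-2,\dots,1$. At the start of round $w$, sample $n$ has the bracket $[a_n,a_n+w+1]$ and the $w$ *candidates* $a_n+1,\dots,a_n+w$. The steps are the following.

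1. Set $w=U-1$, and set $a_n=0$ for all $n$.
2. For each $n$, let the *probe* $u_n$ be its candidate of highest level. Query $l_n'(u_n)$ unless this value is already known.
3. Divide the samples into *groups*, which are the maximal ranges $\{n_1,\dots,n_2\}$ with equal $a_n$. In each group, choose $\kappa\in\{n_1-1,\dots,n_2\}$ to maximize $\sum_{n=n_1}^{\kappa}l_n'(u_n)$.
4. In each group, increase $a_n$ by one for $\kappa<n\le n_2$.
5. Decrease $w$ by one. If $w\ge1$, return to Step 2.

Thus, each round removes one unit from one end of every bracket. Rounds in which no decision changes can be skipped, as shown in Proposition 2.

**Example 1.** Let $N=2$ and $U=8$, so that $\theta_1=0$ and $\theta_2=7$. Let $l_1'(z)=z-5.2$ and $l_2'(z)=z-0.2$, which give $z^*=(2.7,2.7)$. The two samples stay in one group.

| Rounds | Probes | Sum of derivatives | Bracket afterwards |
|---|---|---|---|
| 7 | $(4,7)$ | $5.6$ | $[0,7]$ |
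| 6, 5, 4 | $(4,3)$ | $1.6$ | $[0,4]$ |
| 3, 2 | $(2,3)$ | $-0.4$ | $[2,4]$ |
| 1 | $(3,3)$ | $0.6$ | $[2,3]$ |

The algorithm makes five queries, whereas bisection makes six.

**Lemma 5.** *After every round, $a_1\le\dots\le a_N$, and the bracket of each sample $n$ contains $z_n^*$.*

*Proof.* Both properties hold initially. The first is preserved because we raise a suffix of each group by one, and different groups differ by at least one.

For the second, consider a group with common value $a$ in round $w$. Suppose that $\kappa\ge n_1$ and $z_\kappa^*>a+w$. Let $n'$ be the first index with $z_{n'}^*=z_\kappa^*$. The brackets of earlier groups end at or before $a+w$, so $n'\ge n_1$. Lowering $z_{n'}^*,\dots,z_\kappa^*$ together by a small amount is feasible. Hence,
$$0\ \ge\ \sum_{n=n'}^{\kappa}l_n'(z_\kappa^*)\ >\ \sum_{n=n'}^{\kappa}l_n'(u_n)\ \ge\ 0.$$
The three inequalities follow from the optimality of $z^*$, from $u_n\le a+w$, and from the choice of $\kappa$. This contradiction shows that $z_n^*\le a+w$ for $n_1\le n\le\kappa$.

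Symmetrically, suppose that $\kappa<n_2$ and $z_{\kappa+1}^*<a+1$. The last index $n''$ with this fitted value is at most $n_2$. Raising these values together is feasible, so
$$0\le\sum_{n=\kappa+1}^{n''}l_n'(z_{\kappa+1}^*)<\sum_{n=\kappa+1}^{n''}l_n'(u_n)\le0.$$
This contradiction shows that $z_n^*\ge a+1$ for $\kappa<n\le n_2$. ∎

### B. The Number of Queries

We first show that a sample skips a level unless its shift lies in a certain half of the residues. For a fixed level $j<K$, let $\alpha_n$ be the value of $a_n$ at the start of round $2^j$.

**Lemma 6.** *Sample $n$ makes at most one query of level $j$. It makes one only if $\{\alpha_n+1,\dots,\alpha_n+2^j\}$ contains an integer congruent to $\theta_n+2^j$ modulo $2^{j+1}$.*

*Proof.* Let $u$ be a probe of level $j$. The candidate sets are nested, so $u$ remains the probe through the last round $w$ in which it is a candidate. In that round, $u$ is the smallest or the largest candidate. The integers $u\pm2^j$ have higher levels, so neither is a candidate. Therefore, $w\le2^j$, and $u$ is a candidate in round $2^j$. The integers of level $j$ are those congruent to $\theta_n+2^j$ modulo $2^{j+1}$, and at most one of them is a candidate in that round. ∎

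The values $\alpha_n$ depend on the losses, which may be chosen with knowledge of the shifts. However, they are monotone in $n$, while the shifts are evenly spread over short ranges of $n$. An *$r$-block* is a set of indices $\{q2^r+1,\dots,(q+1)2^r\}$ with an integer $q\ge0$.

**Lemma 7.** *Let $1\le r\le j+1$. Divide $\{0,\dots,2^{j+1}-1\}$ into $2^r$ consecutive cells of equal size. As $n$ ranges over an $r$-block, $\theta_n\bmod2^{j+1}$ visits each cell exactly once.*

*Proof.* Let $g_0=j+1-r$. The cell is specified by the digits $g_0,\dots,g_0+r-1$ of $\theta_n$. On a block, (3) expresses these digits as an affine function of $b_0,\dots,b_{r-1}$ modulo 2. Its matrix has the entries
$$\binom{g_0+e}{i}=\sum_{i'=0}^{r-1}\binom e{i'}\binom{g_0}{i-i'},\qquad0\le e,i<r.$$
This is a product of two triangular matrices with unit diagonals, so it is invertible modulo 2. ∎

**Lemma 8.** *Let $\sigma=\min\{S,2^{K-1-j}\}$. There are at most $N/2+5\sqrt{N\sigma}$ queries of level $j$.*

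*Proof.* Since $\sigma\le N$, there is an integer $r_0\ge1$ with $\sqrt{N/\sigma}<2^{r_0}\le2\sqrt{N/\sigma}$. Let $r=\min\{r_0,j+1\}$. Call an $r$-block *regular* if it is contained in $\{1,\dots,N\}$ and, in the case $\sigma=S$, the fit $z^*$ is constant on it. At most $\sigma$ of the blocks that contain samples are irregular.

For a regular block $B$, let $D_B$ be the difference between its last and first values of $\alpha_n$. We claim that
$$\sum_BD_B\le\sigma2^{j+1}.\tag{4}$$
By Lemma 5, $\alpha_n$ is nondecreasing and lies in $[z_n^*-2^j-1,\,z_n^*]$. If $\sigma=S$, the blocks within each step therefore contribute at most $2^j+1\le2^{j+1}$ in total. Otherwise, the sum is at most $U=\sigma2^{j+1}$. This proves (4).

By Lemma 6, the samples of a regular block that make a level $j$ query have their shifts among at most $2^j+D_B$ cyclically consecutive residues modulo $2^{j+1}$. These residues meet at most $(2^j+D_B)/2^{j+1-r}+2$ cells. By Lemma 7, the block makes at most
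$$2^{r-1}+D_B2^{r-j-1}+2$$
such queries. The last term can be omitted when $r=j+1$, since the cells are then single residues. It is thus needed only when $r=r_0$.

In an irregular block, the number of level $j$ queries exceeds half the number of its samples by at most $2^{r-1}$. Summing over all blocks and using (4) gives at most
$$\frac N2+\sigma2^r+\frac{2N}{2^{r_0}}+\sigma2^{r-1}\le\frac N2+5\sqrt{N\sigma}.\qquad\blacksquare$$

**Theorem 3.** *For every $k\in\{1,\dots,K\}$, the algorithm holds a $k$-bit solution after at most*
$$N+\sum_{i=0}^{k-1}\min\Big\{N,\ \frac N2+5\sqrt{N\min\{S,2^i\}}\Big\}\tag{5}$$
*derivative queries. It needs to know neither $k$ nor $S$. The bound (5) is at most each of*
$$\frac N2k+5k\sqrt{NS}+N\qquad\text{and}\qquad Nk-\frac N2\min\{k,\log N\}+14N.$$

*Proof.* After round $2^{K-k}$, the brackets have length $2^{-k}U$. They form a $k$-bit solution by Lemma 5. Up to that point, every candidate set has at least $2^{K-k}$ elements, so every probe has level at least $K-k$. Each sample makes at most one query of level $K$. Applying Lemmas 6 and 8 to the levels $j=K-1-i$ gives (5).

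The first simplified bound is immediate. For the second, let $k'=\min\{k,\lfloor\log N\rfloor\}$. Bound the terms with $i\ge k'$ by $N$. For the other terms, use
$$\sum_{i<k'}5\sqrt{N2^i}\le\frac{5\sqrt{N2^{k'}}}{\sqrt2-1}\le12.1N.$$
Finally, $k'\ge\min\{k,\log N\}-1$. ∎

Combining Theorem 3 with Theorem 1 and Proposition 1 gives our main result.

**Theorem 4.** *Let $Q(N,k)$ be the least worst-case number of derivative queries with which a deterministic algorithm finds a $k$-bit solution. Then*
$$\frac N2k-\frac32N\ \le\ Q(N,k)\ \le\ \frac N2k+14N\qquad\text{whenever }2^k\le N.$$
*For all $N$ and $k$,*
$$\max\Big\{\frac k2,\ k-\log N\Big\}-4\ \le\ \frac{Q(N,k)}N\ \le\ k-\frac12\min\{k,\log N\}+14.$$
*The same bounds hold for the expected cost of zero-error randomized algorithms with local queries.*

### C. Efficient Implementation

**Proposition 2.** *The algorithm can be run in $O(N)$ space with $O(K+\log N)$ amortized operations per query, where operations on real numbers and on integers of $O(K+\log N)$ bits have unit cost.*

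*Proof.* Each shift is an exclusive or of $O(\log N)$ precomputed columns of (3). The first round makes $N$ queries, which pay for the initialization.

Step 3 divides a group into a *lower run* ($n\le\kappa$) and an *upper run* ($n>\kappa$), one of which may be empty. The stored derivatives have nonnegative suffix sums on a lower run and nonpositive prefix sums on an upper run. A group of the next round is either a single run or an upper run followed by a lower run.

Suppose that no probe in this group changes. A single run can then repeat its previous move. For two runs, the maximum prefix sum is attained at one of the two ends of the group, so we can merge them and move them as one run. Hence, a split occurs only in a group that makes a new query, and there are no more merges than splits.

Between these events, each run keeps one end of its bracket fixed. The next round in which it meets a neighbor or loses a probe is determined by the fixed ends and its extreme probes. We keep these round numbers in a heap and skip all other rounds. A balanced tree over the samples returns maximum prefix sums and extreme probes of any range in $O(\log N)$ time, and it is updated in the same time. A new probe is found in $O(K)$ time by trying each level. Only the derivative at the current probe of each sample has to be stored. ∎

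## V. Conclusion

We have determined how far the query cost of anytime isotonic regression can be reduced for general strictly convex losses. The leading term of the bisection cost can be halved, and cannot be reduced further, whenever $\delta\ge1/N$ or the staircase has $o(N)$ steps. For unrestricted staircases and $k/\log N\to\infty$, bisection is asymptotically optimal. In the online setting, ordered arrivals already force quadratically many queries at precision $1/N$.

We have not determined the leading constant when the number of steps is unrestricted and $k/\log N$ tends to a constant greater than one. There, the two sides of Theorem 4 differ asymptotically by a factor of at most $3/2$. Also, the ratio between the largest and smallest curvature of our hard losses grows with $N$ and $k$, so our lower bounds make no claim about classes in which this ratio is bounded.
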